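# Estimating Structural Vector Autoregression with the Laplacian MLE: Exact Consistency Condition and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Misiakos and Püschel proved that the Laplacian maximum likelihood estimator (MLE) of a structural vector autoregression (SVAR) is consistent. Their theorem needs Laplacian input, a compact parameter set, a fixed number of nodes and a growing number of independent time series. We strengthen it in two ways. First, we determine all symmetric integrable input laws for which the estimator is consistent: they are those satisfying a Khintchine inequality with constant one. No compactness is needed, and the result covers the regularized SpinSVAR objective. Second, for Laplacian input we prove finite-sample error bounds with absolute constants, together with a matching minimax lower bound. The bounds allow growing dimension, sparse or dense graphs, and a single time series with unit roots. With sufficiently many time series, the MLE is minimax optimal over the entire unbounded parameter space, explosive systems included.

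## 1 Introduction

A basic task in the analysis of multivariate time series is to learn which variables drive which others, and with what delay. This paper studies when, and how accurately, least absolute error regression solves that task.

**Structural vector autoregression.** An SVAR generates each observation linearly from simultaneous observations, past observations and an unobserved input. Its coefficients form the *window graph*, whose instantaneous part is a directed acyclic graph (DAG). Misiakos and Püschel [2025] model sparse input by independent Laplacian variables and derive the MLE. Their method, SpinSVAR, minimizes a regularized version of the negative log-likelihood.

**Challenges and limitations.** Their main theorem states that the MLE converges in probability as the number of independent time series grows. The dimension and the length of the series are fixed, the weights lie in $[-1,1]$, and the Laplace scale lies in a given interval. The theorem gives no rate. It also does not cover a single long series, non-Laplacian input or the regularized objective, all of which occur in their experiments.

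A quantitative theory faces three obstacles: the loss is not smooth, the regressors are dependent and need not mix, and a wrong causal order can reproduce almost all shocks under different labels.

**Our approach.** We write the excess loss of a candidate graph as a sum of nonnegative terms, one per node. This avoids a union bound over causal orders. We then bound each node's empirical loss uniformly, by combining convexity with random rounding to a lattice. That step uses only a martingale inequality at fixed points.

**Contributions.**

- We give a necessary and sufficient condition on a symmetric input law for consistency of the MLE and of SpinSVAR (Theorem 1). The noisy Bernoulli-uniform input of Misiakos and Püschel satisfies it.
- For $N$ series of length $T$ on $d$ nodes with lag $k$, we bound the squared error of the MLE at the rate $(k+1)d^2/(NT)$. We also treat sparse graphs and the SpinSVAR objective (Theorem 2). The long-run dynamics enter through one logarithm, which disappears when $N$ is large.
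- We prove that the rates are minimax optimal (Theorem 3), and that the dependence on the dynamics cannot be removed for $N=1$ (Proposition 4).

## 2 SVAR with Sparse Input

We fix the model, the condition on the input and the error measure. Throughout, $c,C>0$ are absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $\|\cdot\|_1$ for the sum of absolute entries.

**Structural vector autoregression.** We observe $N$ independent realizations of the row vectors $x_0,\dots,x_{T-1}\in\mathbb R^{1\times d}$ given by
$$x_t=x_tB_0^*+x_{t-1}B_1^*+\dots+x_{t-k}B_k^*+s_t,\qquad x_t=0\ \text{ for }t<0.$$
Put $n=NT$ and $p=(k+1)d$. The window graph $W^*\in\mathbb R^{p\times d}$ has block rows $B_0^*,\dots,B_k^*$. Stacking all $n$ rows $x_t$, $s_t$ and $x_{t,\mathrm{past}}=(x_t,\dots,x_{t-k})$ gives $X=X_{\mathrm{past}}W^*+S$.

Let $\mathcal W$ be the set of all real window graphs with acyclic $B_0$. For $1\le q\le p$, let $\mathcal W_q\subseteq\mathcal W$ consist of those with at most $q$ nonzero entries per column, so that $\mathcal W_p=\mathcal W$. We assume $W^*\in\mathcal W$ and impose no stability condition.

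**Input distributions.** The entries of $S$ are independent copies of a variable $s$ with $\beta=\mathbb E|s|\in(0,\infty)$. The input is *Laplacian* if $s$ has density $e^{-|x|/\beta}/(2\beta)$. For independent copies $s^{(1)},s^{(2)},\dots$ of $s$, consider the Khintchine inequality
$$\mathbb E\Big|\sum_l u_ls^{(l)}\Big|\ \ge\ \|u\|\,\mathbb E|s|\qquad\text{for every finite real vector }u.\tag{K}$$

**Example.** Condition (K) holds for the following inputs:

- Gaussian scale mixtures, including the Laplace and Gaussian laws, by concavity of the square root.
- Symmetric square-integrable laws with $\mathbb P(s=0)\ge1/2$ [Havrilla and Tkocz, 2021, Theorem 4].
- The noisy Bernoulli-uniform input of Misiakos and Püschel (App. B).

The vector $u=(1,1)$ shows that (K) fails for the uniform law on $[-1,1]$. It also fails for the symmetric law on $\{0,\pm1\}$ with $\mathbb P(s=0)<\sqrt2-1$, as Havrilla and Tkocz note.

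**Error measure.** Let $U\in\mathbb R^{p\times p}$ be the block lower triangular Toeplitz matrix with first block column $(I-B_0^*,-B_1^*,\dots,-B_k^*)$. For a window graph $W$ with columns $w_j$, define
$$\Delta_j(W)=\|U^{-1}(w_j-w_j^*)\|,\qquad \psi(x)=\min(x^2,|x|).$$
For Laplacian input, $2\beta^2\Delta_j^2=\mathbb E(x_{k,\mathrm{past}}(w_j-w_j^*))^2$. So $\Delta_j$ measures the error in recovering shock $j$ from the first complete window of a fresh series.

Three quantities describe the system:

- $\omega=\|U\|\le1+\sqrt{k+1}\,\|W^*\|$. It converts our bounds to the Frobenius norm, since $\|W-W^*\|_F^2\le\omega^2\sum_j\Delta_j^2$.
- $\sigma^2=\mathbb E\|X\|_F^2/(\beta^2nd)$ is the average power of the data relative to $\beta^2$.
- $\kappa\ge1$ is the largest squared norm of a row of $I-B_0^*$ or a column of $(I-B_0^*)^{-1}$. It does not depend on the lagged weights.

**Example.** For $d$ independent Laplacian random walks, that is $k=1$, $B_0^*=0$ and $B_1^*=I$, we have $\kappa=1$, $\omega\le2$ and $\sigma^2=T+1$.

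## 3 Learning the SVAR

In this section we define the estimators, characterize their consistency, bound their error and show that the bound is optimal.

**Laplacian MLE.** Let $\ell(W)=\|X-X_{\mathrm{past}}W\|_1$. On $\mathcal W$ we have $\det(I-B_0)=1$, so the MLE $\widehat W$ minimizes $\ell$ over the search space, and $\widehat\beta=\ell(\widehat W)/(nd)$. SpinSVAR minimizes
$$\mathcal J(W)=\log\ell(W)-\tfrac1d\log|\det(I-B_0)|+\lambda_1\|W\|_1+\lambda_2h(B_0)$$
over all real matrices. Here $\lambda_1,\lambda_2\ge0$, the function $h(B)=\operatorname{tr}e^{B\odot B}-d$ vanishes exactly on acyclic matrices [Zheng et al., 2018], and $\mathcal J=\infty$ if $I-B_0$ is singular.

Our positive results require only that the estimate scores at least as well as $W^*$. They therefore also hold for any smaller search space that contains $W^*$.

**Consistency of MLE.** For symmetric input, (K) is exactly the condition for consistency.

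**Theorem 1.** *Let $N\to\infty$ with $d$, $k$ and $T>k$ fixed, with $\lambda_2>0$ fixed and $\lambda_1\to0$.*

*(a) Suppose that (K) holds and let $W^*\in\mathcal W$. Almost surely, every sequence $\widehat W\in\mathcal W$ with $\ell(\widehat W)\le\ell(W^*)$ satisfies $\widehat W\to W^*$ and $\widehat\beta\to\beta$. The same holds for every sequence of real matrices with $\mathcal J(\widehat W)\le\mathcal J(W^*)$.*

*(b) Suppose that $s$ is symmetric and (K) fails. Then there are $d$ and $W^*\in\mathcal W\cap[-1,1]^{p\times d}$ such that, almost surely, the MLE eventually stays outside a neighborhood of $W^*$. This holds for the search spaces $\mathcal W$ and $\mathcal W\cap[-1,1]^{p\times d}$, and for minimizers of $\mathcal J$.*

*Proof sketch.* For (a), we combine (K) with Hadamard's inequality and analyze the equality case. For (b), we turn a vector violating (K) into an orthogonal matrix and use it as the weight of a long chain of blocks. The reversed chain has smaller expected loss. The full proof is in App. A.2. ∎

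**Finite-sample error.** Our main result has two regimes. The first allows any number of time series, including one. The second needs many series but does not involve $W^*$.

**Theorem 2.** *Let the input be Laplacian, $W^*\in\mathcal W_q$, $T\ge2k$ and $0<\delta\le1/2$. Assume one of the following:*

- *(R1) $\ L=\log\dfrac{p\,\omega^2\sigma^2}{q\,\delta}$ and $n\ge C(k+1)qL$;*
- *(R2) $\ q=p$, $\ L=\log(2/\delta)$ and $N\ge C(pL+\log T)$.*

*Put $\varepsilon^2=qL/n$. With probability at least $1-\delta$, all of the following hold.*

*(a) Every $\widehat W\in\mathcal W_q$ with $\ell(\widehat W)\le\ell(W^*)$ satisfies*
$$\sum_{j=1}^d\psi\big(\Delta_j(\widehat W)\big)\le C\kappa\,d\varepsilon^2 .$$

*(b) If $d\varepsilon^2\le c$, every such $\widehat W$ satisfies*
$$\sum_{j=1}^d\Delta_j(\widehat W)^2\le C\,d\varepsilon^2 .$$

*(c) Suppose that $q=p$, $\lambda_2\ge1/d$ and $\tilde\varepsilon^2:=\varepsilon^2+\lambda_1\|W^*\|_1\le c/(\kappa d^4)$. Then every real $\widetilde W$ with $\mathcal J(\widetilde W)\le\mathcal J(W^*)$ satisfies $\sum_j\Delta_j(\widetilde W)^2\le C\kappa\,d\tilde\varepsilon^2$.*

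*Proof sketch.* Each residual is a linear form in the current shocks and the past. After normalization, its empirical loss exceeds that of the nearest single shock by an amount that grows with their distance (App. A.4). Summing over nodes shows that the residuals are, on average, close to distinct shocks. Acyclicity then identifies the labels (App. A.5). The proof is completed in App. A.6. ∎

**Example.** Fix $W^*$ and let $N=1$. If the companion matrix has spectral radius at most one, then $\sigma^2$ grows at most polynomially in $T$. Part (b) gives $\|\widehat W-W^*\|_F^2=O_P(\log T/T)$, and the logarithm disappears for stable systems.

Now let $d$ grow, with $k,\kappa,\omega,\sigma$ bounded. By part (a), the average error per node tends to zero as soon as $n/d\to\infty$. For the MLE over $\mathcal W_q$, it suffices that $n/(q\log(ep/q))\to\infty$.

**Optimality.** Consider the class $\mathcal C_q=\{W\in\mathcal W_q:\sqrt{k+1}\,\|W\|\le1/2\}$. On this class $\|X\|_F\le2\|S\|_F$, so $\sigma^2\le8$. Also $\omega\le3/2$ and $\kappa\le4$.

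**Theorem 3.** *Let the input be Laplacian, $d\ge2$ and $n\ge C(k+1)(q+\log p)\log(ep/q)$. For every estimator $\widehat W$ there is $W^*\in\mathcal C_q$ such that, with probability at least $1/10$,*
$$\sum_{j=1}^d\psi\big(\Delta_j(\widehat W)\big)\ge c\,\frac{dq\log(ep/q)}{n}.$$

The proof, a standard application of Fano's inequality, is in App. A.7. With $\delta=1/20$, Theorem 2(a) matches this bound on $\mathcal C_q$ up to an absolute constant. If $N\ge C(p+\log T)$ and $n\ge Cdp$, Theorem 2(b) shows that the minimax rate for $\sum_j\Delta_j^2$ over *all* of $\mathcal W$ is $(k+1)d^2/(NT)$, and that the MLE attains it.

These rates depend on non-Gaussianity. For Gaussian input, the graphs $1\to2$ and $2\to1$ with weight $w$ have Kullback–Leibler divergence $nw^4/2$. No estimator then has squared error uniformly $o(n^{-1/2})$; compare Daskalakis et al. [2025].

Finally, (R1) cannot be made independent of the dynamics. The proof is in App. A.7.

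**Proposition 4.** *Let the input be Laplacian, $d=2$, $k=N=1$, $B_0^*=0$ and $B_1^*=2I$. Almost surely, the MLE over $\mathcal W$ stays bounded away from $W^*$ as $T\to\infty$.*

## 4 Related Work

**Maximum likelihood estimator.** Identifiability from non-Gaussian input is due to Shimizu et al. [2006] and, for SVARs, Hyvärinen et al. [2010]. Lanne et al. [2017] and Gouriéroux et al. [2017] give fixed-dimensional asymptotics for likelihood and pseudo-likelihood estimators of stable SVARs.

Apart from the theorem of Misiakos and Püschel [2025], the closest result to Theorem 1 is by Chaudhuri et al. [2026]. For independent observations with Gaussian scale mixture errors, they show that a Laplace score asymptotically prefers the true matrix to each fixed competitor. Their score has one scale per node, and they allow the error law to vary between nodes. Shah et al. [2026] prove population-level correctness of greedy ordering with a loss matched to a known error density. Neither result gives a rate or characterizes the laws for which the Laplace score works. The determinant argument in Theorem 1(a) parallels that of Loh and Bühlmann [2014] for least squares.

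**Finite-sample DAG learning.** For independent Gaussian data, van de Geer and Bühlmann [2013] analyze the penalized MLE. Gao et al. [2022] and Daskalakis et al. [2025] study the sample complexity under equal variances. Oh et al. [2025] recover non-Gaussian DAGs from an optimal number of independent sub-Gaussian samples, using distance covariance. We know of no earlier finite-sample bound for the global Laplacian MLE of an SVAR with unknown causal order.

**Time series without mixing.** Simchowitz et al. [2018] and Sarkar and Rakhlin [2019] analyze least squares on one trajectory, and Tu et al. [2024] on many. Our two regimes, and the small-ball arguments in Lemma 7, follow their ideas. Their models have no instantaneous graph, and their estimator has a closed form. Proposition 4 is the analogue of a known inconsistency of least squares [Phillips and Magdalinos, 2013].

**Least absolute error and moment inequalities.** Pollard [1991] uses convexity to pass from pointwise to uniform convergence in least absolute error regression. Lemma 6 is a quantitative form of this idea, with random rounding in the spirit of Maurey's empirical method. Sharp Khintchine inequalities for Gaussian mixtures are studied by Eskenazis et al. [2018]. The orthogonal matrix in Theorem 1(b) is a weighted form of the signed hypercube matrix of Huang [2019].

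## 5 Limitations

Like the theorem we improve, our results are statistical. We do not show that gradient descent finds a point scoring as well as $W^*$, and we report no experiments. All inputs share one law, and Theorem 2 is proved for Laplacian input only. We do not claim optimality for the factor $\kappa$, for the factor $k+1$ in (R1), or for the dependence on $\delta$. The sample size in Theorem 2(c) is probably far from sharp, and that part does not show any benefit from the $\ell_1$ penalty.

## 6 Conclusion

For symmetric input, the Laplacian MLE is consistent for every acyclic SVAR exactly when the input satisfies (K). For Laplacian input it attains the minimax rate, although the causal order is unknown. It remains open whether SpinSVAR's local optimization achieves the same guarantees.

## A Mathematical Proofs and Computations

Rescaling the data does not affect comparisons of $\ell$ or of $\mathcal J$, so we take $\beta=1$. Unless limits are shown, $\sum_t$ runs over all $n$ time points, ordered by realization and then by time.

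### A.1 Change of coordinates

Put $y_t=x_{t,\mathrm{past}}U$. Its block $b\in\{0,\dots,k\}$ is $x_{t-b}-\sum_{l=0}^{k-b}x_{t-b-l}B_l^*$. Hence $y_t=(s_t,z_t)$, where $z_t\in\mathbb R^{1\times kd}$ depends only on earlier inputs. Moreover, for $t\ge k$,
$$z_t=(s_{t-1},\dots,s_{t-k})+(\text{a linear function of }s_0,\dots,s_{t-k-1}).\tag{1}$$

Write column vectors in $\mathbb R^p$ as $v=(m,\theta)$, with $m\in\mathbb R^d$. For $i\le d$, the symbol $e_i$ denotes the basis vector of either $\mathbb R^d$ or $\mathbb R^p$. Define the seminorm
$$F(v)=\sum_t|s_tm+z_t\theta|.$$
For a real window graph $W$, let $V(W)$ be the matrix with columns $v_j=(m_j,\theta_j)=U^{-1}(e_j-w_j)$. Since $Ue_j=e_j-w_j^*$,
$$\ell(W)=\sum_jF(v_j),\qquad \ell(W^*)=\sum_jF(e_j),\qquad \Delta_j(W)=\|v_j-e_j\|.$$

The top block of $V(W)$ is $M=A(I-B_0)$, where $A=(I-B_0^*)^{-1}$. In particular $\det M=\det(I-B_0)$. Let $B_0$ be acyclic and let $J$ be an initial segment of a topological order of $B_0$. Then $M_{JJ}=A_{JJ}(I-B_0)_{JJ}$. Each factor is unit triangular in a suitable order, so
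$$\det M_{JJ}=1.\tag{2}$$

### A.2 MLE consistency

Let $\Phi(v)=\frac1T\sum_{t=0}^{T-1}\mathbb E|y_tv|$. By the strong law of large numbers and convexity, almost surely $F/n\to\Phi$ uniformly on bounded sets.

*Proof of Theorem 1(a).* The first case is contained in the second, with $\lambda_1=0$. The variable $y_tv$ is a linear combination of input entries. Its coefficients include $m$, and by (1) they include all of $v$ when $t\ge k$. So (K) gives
$$\Phi(v)\ge(1-1/T)\|m\|+\|v\|/T\ge\|m\|.\tag{3}$$
Thus $\Phi$ is a norm, and $F/(n\Phi)\to1$ uniformly on $v\ne0$. The inequality $\mathcal J(\widehat W)\le\mathcal J(W^*)$ now yields, for $V=V(\widehat W)$,
$$\Big[\log\Big(\tfrac1d\sum_j\Phi(v_j)\Big)-\tfrac1d\log|\det M|\Big]+\lambda_2h(\widehat B_0)\le o(1).$$
The bracket is nonnegative by (3), the AM–GM inequality and Hadamard's inequality. Hence $h(\widehat B_0)\to0$.

The power series of $h$ shows that, along any directed cycle of length $l\ge1$ in a matrix $B$,
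$$(\text{product of the weights})^2\le l!\,h(B).\tag{4}$$
So every cycle product of $\widehat B_0$ tends to zero, and the Leibniz formula gives $\det M\to1$. Therefore $\sum_j\Phi(v_j)\le d+o(1)$, and the sequence is bounded.

Any limit point is acyclic and has $\sum_j\Phi(v_j)\le d$. By (3), AM–GM and Hadamard's inequality, it has $\theta_j=0$ for all $j$, and $M$ is orthogonal. By (2) and Hadamard's inequality again, every column of $M_{JJ}$ has norm one, for every initial segment $J$. So $M$ is triangular in the topological order, hence diagonal, and (2) gives $M=I$. The limit point is therefore $W^*$. Uniform convergence gives $\widehat\beta\to1$. ∎

*Proof of Theorem 1(b).* Take a unit vector $u\in\mathbb R^a$ with $\gamma:=\mathbb E|\sum_lu_ls^{(l)}|<1$. Define
$$O_1=(u_1),\qquad O_l=\begin{pmatrix}O_{l-1}&u_lI\\u_lI&-O_{l-1}\end{pmatrix},\qquad O=O_a .$$
By induction, $O$ is symmetric of size $b=2^{a-1}$, and $O^2=I$. Each column consists of $\pm u_1,\dots,\pm u_a$ and zeros.

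Take $d=Db$ nodes in $D$ blocks, with all lagged weights zero. At each time, let
$$x^{[1]}=s^{[1]},\qquad x^{[l]}=x^{[l-1]}O+s^{[l]}\quad(2\le l\le D).$$
Let $W'$ be the reversed chain, which predicts $x^{[l-1]}$ by $x^{[l]}O$. Both graphs are acyclic with weights in $[-1,1]$.

The residual of $W'$ in block $l-1$ is $-s^{[l]}O$. By symmetry of $s$, each of its entries has mean absolute value $\gamma$. The residual in block $D$ is $\sum_ls^{[l]}O^{D-l}$. Separating even and odd $l$, the law of large numbers in $L^1$ shows that its expected $\ell_1$ norm is $o(D)$. For large $D$, therefore,
$$\mathbb E\,\ell(W')/n=(D-1)b\gamma+o(D)<Db=\mathbb E\,\ell(W^*)/n.$$
By locally uniform convergence, $W'$ eventually has smaller $\ell$ than every point of a fixed neighborhood of $W^*$. The same holds for $\mathcal J$, because $h\ge0=h(B_0')$, $\lambda_1\to0$, and the log-determinant is continuous at $W^*$ and zero at both graphs. ∎

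### A.3 Properties of the Laplace distribution

For the rest of App. A, the input is Laplacian. In this subsection $s$ is a row of $d$ independent standard Laplace variables, and $\phi(m,\mu)=\mathbb E|sm+\mu|$.

**Lemma 5.**

*(a) If $\|m\|=1$, the density of $sm$ is at most $1/2$.*

*(b) If $\|m\|=1$ and $m_i=\|m\|_\infty$, then $\phi(m,\mu)-1\ge c(\|m-e_i\|^2+\psi(\mu))$.*

*(c) If $\|m\|=1$ and $(m',\mu')$ is a centered random vector, then $\mathbb E\phi(m+m',\mu+\mu')\le\phi(m,\mu)+C\,\mathbb E(\|m'\|^2+\mu'^2)$.*

*(d) Let $\|m-e_i\|\le5$ and $\Xi=|sm+\mu|-|se_i|$. For $|\eta|\le c$,*
$$\log\mathbb Ee^{\eta(\Xi-\mathbb E\Xi)}\le C\eta^2\big(\|m-e_i\|^2+\min(\mu^2,1)\big).$$

*Proof.* Write the $l$-th entry of $s$ as $\sqrt{2\xi_l}\,g_l$, with independent standard exponential $\xi_l$ and standard Gaussian $g_l$. Given $\xi$, the variable $sm$ is centered Gaussian with variance $2Z$, where $Z=\sum_lm_l^2\xi_l$. For $\|m\|=1$, convexity gives $Z^{-1/2}\le\sum_lm_l^2\xi_l^{-1/2}$. Hence
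$$\mathbb EZ^{-1/2}\le\sqrt\pi,\qquad\mathbb E\,\xi_lZ^{-1/2}\le\sqrt\pi.\tag{5}$$

(a) The density is at most $\mathbb E(4\pi Z)^{-1/2}\le1/2$.

(b) The value $\phi(m,0)=\frac2{\sqrt\pi}\mathbb E\sqrt Z$ is a concave function of the probability vector $a=(m_l^2)_l$. It equals $1$ at the vertices of the simplex and $3/(2\sqrt2)>1.06$ at the midpoints of the edges. If $a_i\le1/2$, then $a$ is a convex combination of such midpoints. Otherwise $a=(2a_i-1)e_i+\sum_{l\ne i}2a_l\cdot\frac{e_i+e_l}2$. In both cases
$$\phi(m,0)-1\ge0.06(1-m_i^2)\ge0.03\|m-e_i\|^2 .$$
Next, $x\mapsto\mathbb P(|sm|\le x)$ is concave on $[0,\infty)$, and it is at least $1/2$ at $x=2$ by Chebyshev's inequality. So it is at least $\min(x,2)/4$, and
$$\phi(m,\mu)-\phi(m,0)=\int_0^{|\mu|}\mathbb P(|sm|\le x)\,dx\ge\psi(\mu)/8 .$$

(c) First let $(m',\mu')$ be deterministic. Put $Y=sm+\mu$ and $Y'=sm'+\mu'$. Then
$$\mathbb E\big(|Y+Y'|+|Y-Y'|-2|Y|\big)=2\,\mathbb E(|Y'|-|Y|)_+=2\int_0^\infty\mathbb P(|Y|\le x\le|Y'|)\,dx .$$
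Condition on $\xi$, and put $\sigma_1^2=2Z$ and $\sigma_2^2=2\sum_lm_l'^2\xi_l$. For a standard Gaussian $g\in\mathbb R^2$, we can write $Y=\mu+\sigma_1g_1$ with $|Y'|\le|\mu'|+\sigma_2\|g\|$.

The conditional integrand is always at most $x/\sigma_1$. For $x>2|\mu'|$, the event forces $\|g\|\ge x/(2\sigma_2)$ inside a strip of width $2x/\sigma_1$. The integrand is then at most $C(x/\sigma_1)e^{-x^2/(16\sigma_2^2)}$. So the conditional integral is at most $C(\mu'^2+\sigma_2^2)/\sigma_1$. By (5),
$$\phi(m+m',\mu+\mu')+\phi(m-m',\mu-\mu')-2\phi(m,\mu)\le C(\|m'\|^2+\mu'^2).$$
Bound the second term from below by a supporting affine function of $\phi$ at $(m,\mu)$. Averaging over $(m',\mu')$ removes the linear term.

(d) Write $\Xi-|\mu|=(|sm+\mu|-|se_i+\mu|)+(|se_i+\mu|-|se_i|-|\mu|)$. The two brackets are bounded in absolute value by $|s(m-e_i)|$ and $2\min(|\mu|,|se_i|)$. So $\Xi-\mathbb E\Xi$ has subexponential norm at most $C(\|m-e_i\|+\min(|\mu|,1))$. The claim is the standard bound on the moment generating function of such a variable [Vershynin, 2018, Proposition 2.7.1]. ∎

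### A.4 A uniform lower bound on the loss

We use the elementary inequalities
$$\psi(x+y)\le4\psi(x)+4\psi(y),\qquad \psi\Big(\sqrt{\textstyle\sum_lx_l^2}\Big)\le\sum_l\psi(x_l),\qquad x^2\le\psi(x)+\psi(x)^2 .$$
For $\zeta\in\mathbb Z^r$, put $\Lambda(\zeta)=\sum_l(1+2\log(1+|\zeta_l|))$. Since $\pi^2/3-1<e$ and the logarithm is concave,
$$\sum_\zeta e^{-\Lambda(\zeta)}\le1,\qquad\Lambda(\zeta)\le r+2r\log(1+\|\zeta\|/\sqrt r).\tag{6}$$

A *random rounding* of a point to a cubic lattice moves each coordinate, independently and without bias, to one of its two neighboring lattice values.

For $i\le d$, call $v=(m,\theta)$ *$i$-normalized* if $\|m\|=1$ and $m_i=\|m\|_\infty$. For such $v$, put
$$H(v)=n\|m-e_i\|^2+\sum_t\psi(z_t\theta).$$

**Lemma 6.** *Fix $i\le d$, $\tau\ge1$ and $a>0$. Fix a subspace $\mathcal V\ni e_i$ of dimension $r\le n$, a Euclidean norm $\|\cdot\|_\circ\ge\|\cdot\|$ on it, and a $\|\cdot\|_\circ$-orthonormal basis $u_l=(m^{(l)},\theta^{(l)})$. Outside an event of probability at most $2e^{-a}$, the following holds. If*
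$$\sum_t\sum_{l=1}^r(z_t\theta^{(l)})^2\le nr\tau,\tag{7}$$
*then every $i$-normalized $v\in\mathcal V$ satisfies*
$$F(v)-F(e_i)\ge cH(v)-Cr\log\!\big(2\tau(1+n\|v-e_i\|_\circ^2/r)\big)-Ca .$$

*Proof.* Define
$$D(v)=F(v)-F(e_i),\quad \bar D(v)=\sum_t(\phi(m,z_t\theta)-1),\quad Q(v)=n\|m-e_i\|^2+\sum_t\min((z_t\theta)^2,1).$$
Both $D$ and $\bar D$ are convex. Let $\eta>0$ be a small absolute constant, chosen at the end.

*Lattice points.* For fixed $w=(m_w,\theta_w)$ with $\|m_w-e_i\|\le5$, Lemma 5(d) and successive conditioning give
$$\mathbb E\exp\big(\pm\eta(D(w)-\bar D(w))-C\eta^2Q(w)\big)\le1 .$$
Let $\gamma=(n\tau)^{-1/2}$, and consider the points $w=e_i+\gamma\sum_l\zeta_lu_l$ with $\zeta\in\mathbb Z^r$. By Markov's inequality and (6), with probability at least $1-2e^{-a}$, all such points with $\|m_w-e_i\|\le5$ satisfy
$$|D(w)-\bar D(w)|\le C\eta Q(w)+(\Lambda(\zeta)+a)/\eta.\tag{8}$$

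*Rounding.* Fix data satisfying (7) and (8), and an $i$-normalized $v\in\mathcal V$. Let $v'$ and $v''$ be independent random roundings of $v$ to this lattice, and put $\tilde v=2v'-v''$. From here on, expectations refer only to the rounding.

Each $w\in\{v',\tilde v\}$ is a lattice point with mean $v$. The coordinates of $w-v$ are independent and bounded by $3\gamma$. Hence $\|w-v\|\le3\gamma\sqrt r\le3$, so $\|m_w-e_i\|\le5$ and (8) applies. By (7),
$$\mathbb E\Big[n\|m_w-m\|^2+\sum_t(z_t(\theta_w-\theta))^2\Big]\le9\gamma^2(nr+nr\tau)\le18r .$$
It follows that $\mathbb EQ(w)\le2Q(v)+36r$. Jensen's inequality and Lemma 5(c) give $\bar D(v)\le\mathbb E\bar D(w)\le\bar D(v)+Cr$. By (6), the lattice coordinates of $w$ satisfy
$$\Lambda(\zeta)\le\Lambda_0:=r+2r\log\big(4+\sqrt{n\tau/r}\,\|v-e_i\|_\circ\big).$$

*Convexity.* Since $v'=\frac12v+\frac12\mathbb E[\tilde v\mid v']$, we have $D(v)\ge2\,\mathbb ED(v')-\mathbb ED(\tilde v)$. The right side involves only lattice points. Applying (8) to both terms gives
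$$D(v)\ge\bar D(v)-C\eta Q(v)-Cr-3(\Lambda_0+a)/\eta .$$
Finally, $\bar D(v)\ge cH(v)$ by Lemma 5(b), and $Q(v)\le H(v)$. A small enough $\eta$ completes the proof. ∎

Put $r=\min(p,2q+2)$, so that $q\le r\le4q$. For each set $J$ of $r$ coordinates, let $\mathcal V_J$ consist of all $v$ with $Uv$ supported in $J$. In regime (R2), the only such space is $\mathbb R^p$. In both regimes $r\le n$ and
$$\log\Big(8d\tbinom pr/\delta\Big)\le CqL.\tag{9}$$
Let $\Gamma_t=\mathbb E\,z_t^\top z_t$ and $\Gamma=\frac1T\sum_{t=0}^{T-1}\Gamma_t$. We choose the norm and $\tau$ as follows:

- In (R1), $\|v\|_\circ=\|v\|$ and $\tau=4p\omega^2\sigma^2/(r\delta)$.
- In (R2), $\|v\|_\circ^2=\|v\|^2+\theta^\top\Gamma\theta$ and $\tau=4/\delta$.

Since $\omega\ge1$ and $\sigma^2\ge2$, both choices satisfy $1\le\tau\le4e^L$.

**Lemma 7.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\delta/2$. Condition (7) holds for every $\mathcal V_J$, and for every $i$ with $e_i\in\mathcal V_J$, every $i$-normalized $v\in\mathcal V_J$ satisfies*
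$$H(v)\ge cn\,\psi(\|v-e_i\|),\qquad n\|v-e_i\|_\circ^2\le C\big(H(v)+H(v)^2/r\big).\tag{10}$$

*Proof.* For $k=0$ the claim is immediate, so let $k\ge1$. Besides (7), it suffices to show that every $(m,\theta)\in\mathcal V_J$ satisfies
$$\sum_t\psi(z_t\theta)\ge cn\,\psi(\|\theta\|),\tag{11}$$
and, in regime (R2), also
$$\sum_t\psi(z_t\theta)\ge cN\,\psi\big(\sqrt{T\theta^\top\Gamma\theta}\big).\tag{12}$$
Indeed, (11) gives the first inequality in (10), and hence $n\|v-e_i\|^2\le C(H+H^2/n)$. Likewise (12) gives $n\theta^\top\Gamma\theta\le C(H+H^2/N)$, and $N\ge r$ in (R2).

*Regime (R1).* We have $\mathbb E\sum_t\|z_t\|^2\le\omega^2\mathbb E\|X_{\mathrm{past}}\|_F^2\le\omega^2\sigma^2np$. So with probability at least $1-\delta/4$,
$$\sum_t\|z_t\|^2\le nr\tau.\tag{13}$$
This implies (7) by Bessel's inequality.

Fix $\theta'\neq0$. For $t\ge k$, let $I_t$ be the indicator of $|z_t\theta'|>\|\theta'\|/2$. By (1) and Lemma 5(a), $I_t=1$ has probability at least $1/2$ given all inputs before time $t-k$. Those inputs determine $z_{t-k},z_{t-2k},\dots$. Split the times into $k$ residue classes. A class of size $n'$ then satisfies
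$$\mathbb E\exp\Big(-\sum_{t\in\text{class}} I_t\Big)\le\Big(\frac{1+e^{-1}}2\Big)^{n'}\le e^{-0.37n'} .$$
The classes have total size $N(T-k)\ge n/2$, so Hölder's inequality gives $\mathbb E\exp(-\frac1k\sum I_t)\le e^{-0.185n/k}$. Hence $\mathbb P(\sum I_t\le n/8)\le e^{-0.06n/k}$.

Let $\Theta_J$ be the space of $\theta$-components of $\mathcal V_J$, and place in it a cubic lattice of spacing $1/(20\sqrt{r\tau})$. By (6), at most $e^{CqL}$ lattice points have norm at most $2$. By (9) and (R1), with probability at least $1-\delta/4$, all these nonzero points $\theta'$, for all $J$, have $\sum I_t>n/8$.

Let $\theta\in\Theta_J$ be a unit vector. By (13), some outcome $\theta'$ of its random rounding satisfies
$$\|\theta'-\theta\|\le1/20,\qquad\sum_t(z_t(\theta'-\theta))^2\le n/400 .$$
Then $|z_t(\theta'-\theta)|>1/4$ at no more than $n/25$ times. So $|z_t\theta|\ge1/5$ at no fewer than $n/12$ times. Rescaling $\theta$ gives (11).

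*Regime (R2).* The left side of (7) has mean $n\sum_l\theta^{(l)\top}\Gamma\theta^{(l)}\le nr$. So (7) holds with probability at least $1-\delta/4$.

Fix a time $t\in\{0,\dots,T-1\}$. The $N$ copies of $z_t$ are independent, and $z_t\theta$ is a linear combination of input entries. Lemma 5(a) therefore gives
$$\mathbb P\big(|z_t\theta|\ge\sqrt{\theta^\top\Gamma_t\theta/8}\big)\ge1/2 .$$
These events are unions of two half-spaces, a class of VC dimension at most $Cp$. By the Vapnik–Chervonenkis theorem, with probability at least $1-\delta/(4T)$, all their empirical frequencies lie within $C\sqrt{(p+\log(4T/\delta))/N}\le1/4$ of their probabilities. A union bound over $t$ gives, for all $\theta$,
$$\sum_t\psi(z_t\theta)\ge cN\sum_{t=0}^{T-1}\psi\big(\sqrt{\theta^\top\Gamma_t\theta}\big).$$
This implies (12). It also implies (11), because $\Gamma_t\succeq2I$ for $t\ge k$ by (1). ∎

For $v=(m,\theta)$ with $m\ne0$, put $\rho=\|m\|$. Choose an index $i$ and a sign $\varsigma$ with $\varsigma m_i=\|m\|_\infty$, and put $\chi=\|v/\rho-\varsigma e_i\|$. Also write $f_i=F(e_i)/n$.

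**Proposition 8.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\delta$. We have $|f_i-1|\le C\varepsilon$ for all $i\le d$. Moreover, whenever $m\neq0$ and $Uv$ has at most $q+1$ nonzero entries,*
$$F(v)/n\ge\rho\,\big(f_i+c\,\psi(\chi)-C\varepsilon^2\big).\tag{14}$$

*Proof.* Each $f_i$ is a mean of $n$ standard exponential variables. By Bernstein's inequality and (9), the first claim holds with probability at least $1-\delta/4$.

Apply Lemma 6 to all pairs $(J,i)$ with $e_i\in\mathcal V_J$, taking $a$ to be the left side of (9). The total failure probability is at most $\delta/4$. On the event of Lemma 7, for any $\eta\in(0,1)$,
$$r\log(1+n\|v-e_i\|_\circ^2/r)\le Cr+2r\log(1+H(v)/r)\le2\eta H(v)+Cr\log(e/\eta).$$
Choose $\eta$ small enough that the term $cH(v)$ in Lemma 6 absorbs the resulting multiple of $\eta H(v)$. Then every $i$-normalized $v\in\mathcal V_J$ satisfies
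$$F(v)-F(e_i)\ge cn\,\psi(\|v-e_i\|)-CqL .$$

Now let $v$ be as in the statement. The vector $Ue_i=e_i-w_i^*$ also has at most $q+1$ nonzero entries, so $v$ and $e_i$ lie in a common $\mathcal V_J$. Apply the last display to $\varsigma v/\rho$ and multiply by $\rho/n$. ∎

### A.5 Geometry of acyclic graphs

Let $V$ be any $p\times d$ matrix whose top block has $|\det M|=1$. Let $\rho_j,i_j,\varsigma_j,\chi_j$ be the quantities above for its column $v_j$.

Apply the Gram–Schmidt process to the columns $m_j$ in some order. If $V=V(W)$ with $W\in\mathcal W$, use a topological order of $B_0$. This gives orthonormal vectors $b_j$ and cosines $\alpha_j=\langle b_j,m_j\rangle/\rho_j\in(0,1]$, with $\prod_j\alpha_j\rho_j=1$. Define the *gap* of node $j$ by
$$G_j=(\rho_j-1-\log\rho_j)+\log(1/\alpha_j)+\rho_j\psi(\chi_j).$$
All three terms are nonnegative. The logarithms cancel in the sum, so
$$G:=\sum_jG_j=\sum_j(\rho_j-1)+\sum_j\rho_j\psi(\chi_j),\qquad\sum_j(\rho_j-1)\ge0.\tag{15}$$

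**Lemma 9.** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) $\psi(\rho_j-1)+\psi(\|v_j-\varsigma_je_{i_j}\|)\le CG_j$.*

*(b) The map $j\mapsto i_j$ is injective on $\{j:G_j\le c_0\}$.*

*(c) If $V=V(W)$ with $W\in\mathcal W$, and $G_j\le c_0/\kappa$, then $\varsigma_je_{i_j}=e_j$.*

*(d) If $V=V(W)$ with $W\in\mathcal W$, and $G\le c_0$, then $\varsigma_je_{i_j}=e_j$ for all $j$.*

*Proof.* (a) We have $\rho-1-\log\rho\ge\psi(\rho-1)/4$ and $\|v-\varsigma e_i\|\le\rho\chi+|\rho-1|$. If $\rho\le2$, then $\psi(\rho\chi)\le2\rho\psi(\chi)$. If $\rho>2$, then $\psi(\rho\chi)\le\rho\psi(\chi)+\rho\le\rho\psi(\chi)+2\psi(\rho-1)$. The claim follows.

(b) We have $\|b_j-m_j/\rho_j\|^2=2(1-\alpha_j)\le2G_j$. Together with (a), for $G_j\le1$ this gives
$$\|m_j-\varsigma_je_{i_j}\|+\|b_j-\varsigma_je_{i_j}\|+|\alpha_j\rho_j-1|\le C\sqrt{G_j}.\tag{16}$$
Two orthonormal vectors cannot both lie within distance $1/2$ of $\{\pm e_i\}$.

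(c) Let $A_j$ be column $j$ of $A$. Since $M=A(I-B_0)$, the columns of $M$ and of $A$ that precede $j$ span the same space. That space contains $m_j-A_j$, so $\langle b_j,A_j\rangle=\alpha_j\rho_j$. Also $(I-B_0^*)M=I-B_0$, so row $j$ of $I-B_0^*$ has inner product $1$ with $m_j$. By (16) and the definition of $\kappa$, with $i=i_j$,
$$\varsigma_jA_{ij}\ge1-C\sqrt{\kappa G_j}>0,\qquad\varsigma_j(I-B_0^*)_{ji}\ge1-C\sqrt{\kappa G_j}>0 .$$
If $i\ne j$, then $B_0^*$ would contain both a path from $i$ to $j$ and the edge $j\to i$, which is impossible. So $i=j$, and then $\varsigma_j=1$.

(d) By (a) and (b), the matrix $P$ with columns $\varsigma_je_{i_j}$ is a signed permutation matrix, and $\|M-P\|_F\le1/4$. We argue by induction along the topological order. Let $J$ be the set of nodes preceding $j$, and suppose that $P$ agrees with $I$ on the columns in $J$. Then $P_{JJ}=I$, $P_{jJ}=0$ and $P_{Jj}=0$. By (2), applied to $J$ and to $J\cup\{j\}$, the Schur complement satisfies
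$$M_{jj}-M_{jJ}M_{JJ}^{-1}M_{Jj}=1 .$$
The subtracted term is at most $\frac14\cdot\frac43\cdot\frac14=\frac1{12}$ in absolute value. So $P_{jj}\ge\frac{11}{12}-\frac14>0$, which means $P_{jj}=1$. ∎

### A.6 Finite-sample error

*Proof of Theorem 2.* We work on the event of Proposition 8. Both regimes make $\varepsilon$ smaller than any prescribed absolute constant.

Let $V$ be as in App. A.5, with at most $q+1$ nonzero entries in each column of $UV$. By (14),
$$F(v_j)/n\ge f_{i_j}+(\rho_j-1)+c\rho_j\psi(\chi_j)-C\varepsilon|\rho_j-1|-C\varepsilon^2 .$$
We sum this over $j$ and use three estimates:

- By (15), the second and third terms sum to at least $cG$.
- By Lemma 9(a), $\sum_j|\rho_j-1|\le C(\sqrt{dG}+G)$.
- By Lemma 9(b), the sums $\sum_j(f_{i_j}-1)$ and $\sum_j(f_j-1)$ share all but at most $G/c_0$ of their terms. So they differ by at most $C\varepsilon G$.

Since $\varepsilon$ is small, the AM–GM inequality gives
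$$\frac1n\Big(\sum_jF(v_j)-\ell(W^*)\Big)\ge cG-Cd\varepsilon^2.\tag{17}$$

*Parts (a) and (b).* Take $V=V(\widehat W)$. Then (17) gives $G\le Cd\varepsilon^2$. If $G_j\le c_0/\kappa$, Lemma 9(a) and (c) give $\psi(\Delta_j)\le CG_j$. Otherwise $\Delta_j\le2+\|v_j-\varsigma_je_{i_j}\|$ gives $\psi(\Delta_j)\le8+CG_j\le C\kappa G_j$. Summing proves (a).

If $d\varepsilon^2\le c$, Lemma 9(d) applies. Then $\psi(\Delta_j)\le CG_j\le1$ for all $j$, so $\Delta_j^2\le CG_j$. This proves (b).

*Part (c).* Let $B$ be the instantaneous block of $\widetilde W$. Put $\gamma=|\det(I-B)|^{1/d}$ and $V=V(\widetilde W)/\gamma$, so that $|\det M|=1$. With $R=\sum_jF(v_j)/\ell(W^*)$, the assumption on $\widetilde W$ gives
$$\log R+\lambda_2h(B)\le\lambda_1\|W^*\|_1 .$$
Since $\ell(W^*)/(nd)\in[1/2,2]$, inequality (17) gives $R\ge1+cG/d-C\varepsilon^2$. Hence
$$G+h(B)\le Cd\tilde\varepsilon^2\le\min(c_0,1/4).$$
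By Lemma 9(a) and (b), the map $j\mapsto i_j$ is a permutation, and the vectors $\nu_j=v_j-\varsigma_je_{i_j}$ satisfy $\sum_j\|\nu_j\|^2\le Cd\tilde\varepsilon^2$.

We next bound $\gamma$. We have $\sum_jB_{jj}^2\le h(B)\le1/4$. By (4), every cycle of length $l$ has product at most $d^{l/2}$ in absolute value. So each term in the Leibniz formula for $\det(I-B)$ is at most $(2\sqrt d)^d$ in absolute value, and $\gamma\le2d^{3/2}$.

The diagonal of $I-B=\gamma(I-B_0^*)M$ now gives
$$\big|1-B_{jj}-\gamma\varsigma_j(I-B_0^*)_{j,i_j}\big|\le\gamma\sqrt\kappa\,\|\nu_j\|\le C\sqrt{\kappa d^4\tilde\varepsilon^2}\le1/4.\tag{18}$$
Thus $\varsigma_j(I-B_0^*)_{j,i_j}>0$ for every $j$. A nontrivial cycle of the permutation would be a cycle of $B_0^*$, so $i_j=j$ and $\varsigma_j=1$.

Returning to (18), we get $\gamma\le2$ and $|\gamma-1|\le|B_{jj}|+2\sqrt\kappa\|\nu_j\|$ for every $j$. Therefore
$$\sum_j\Delta_j(\widetilde W)^2=\sum_j\|(\gamma-1)e_j+\gamma\nu_j\|^2\le Ch(B)+C\kappa\sum_j\|\nu_j\|^2\le C\kappa d\tilde\varepsilon^2 .\qquad∎$$

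### A.7 Lower bounds

*Proof of Theorem 3.* Put
$$d'=\lfloor d/2\rfloor,\quad p'=(k+1)d',\quad q'=\min(q,p'),\quad b=\lfloor p'/q'\rfloor,\quad a^2=\frac{\log(2b)}{16n}.$$
Then $d'q'\ge dq/9$ and $c\log(ep/q)\le\log(2b)\le\log(ep/q)$.

*The prior.* Let the first $d'$ nodes have no parents. Among their $p'$ rows in the window graph, choose $q'$ disjoint groups of size $b$. A *cell* is one group within one of the next $d'$ columns. Independently in each cell, put a single entry $\pm a$, choosing uniformly among the $2b$ possibilities. All other entries are zero. The resulting $W^*$ lies in $\mathcal W_q$.

The number of nonzero entries in a row is binomial with mean at most $2q$. So its maximum over the rows has mean at most $C(q+\log p)$. For independent random signs on a fixed pattern with at most $K$ entries in each row and column, the expected operator norm is at most $C(\sqrt K+\sqrt{\log p})$ [Bandeira and van Handel, 2016]. Hence $\mathbb E\|W^*\|\le Ca\sqrt{q+\log p}$. The assumption on $n$ and Markov's inequality give $\mathbb P(W^*\notin\mathcal C_q)\le1/24$.

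*Testing a cell.* The Kullback–Leibler divergence between a standard Laplace law and its shift by $\mu$ is $|\mu|+e^{-|\mu|}-1\le\mu^2/2$. Changing one cell shifts one node by an amount with $\mathbb E\mu^2\le8a^2$. So the two laws of the data have divergence at most $4na^2=\frac14\log(2b)$.

Decode each cell of $\widehat W$ to the nearest of its $2b$ possibilities. Even given all other cells, the decoded value is wrong with probability at least $1/4$. This follows from Fano's inequality if $b\ge2$, and from Pinsker's inequality if $b=1$. Hence, with probability at least $1/7$, at least $d'q'/8$ cells are wrong.

*Conclusion.* If column $j$ has $l_j$ wrong cells, then $\|\widehat w_j-w_j^*\|^2\ge l_ja^2/2$. On $\mathcal C_q$ we have $\omega\le3/2$, and $l_ja^2\le1$, so $\psi(\Delta_j)\ge cl_ja^2$. Thus, with probability at least $1/7-1/24>1/10$, both $W^*\in\mathcal C_q$ and $\sum_j\psi(\Delta_j)\ge cd'q'a^2$ hold. Some fixed $W^*\in\mathcal C_q$ therefore has the stated property. ∎

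*Proof of Proposition 4.* Put $\xi=\sum_{l\ge0}2^{-l}s_l$ and $\eta_t=\sum_{l\ge t}2^{t-1-l}s_l$. Then $z_t=x_{t-1}=2^{t-1}\xi-\eta_t$, and the sequence $(s_t,\eta_t)$ is stationary, ergodic and integrable.

Let $F_0(v)=\sum_t|s_tm-\eta_t\theta|$ and $\Phi_0(v)=\mathbb E|s_0m-\eta_0\theta|$. Almost surely, $F_0/T\to\Phi_0$ uniformly on bounded sets, and $R_T:=\max_{t<T}(\|s_t\|+\|\eta_t\|)=o(T)$.

Adding $2^{t-1}\xi\theta$ can lower the $t$-th term of $F_0$ only if $|2^{t-1}\xi\theta|\le2R_T\|v\|$, and then by at most $|2^{t-1}\xi\theta|$. Summing the geometric series gives $F(v)\ge F_0(v)-4R_T\|v\|$. Since $\Phi_0(e_j)=1$, for each $\epsilon>0$ there is a neighborhood of $W^*$ on which eventually $\ell/T\ge2-\epsilon$.

Now take a unit vector $u\in\mathbb R^2$ with $\xi u=0$, and put $v_j=(e_j,\,a u_ju)$ for $j=1,2$. These columns define a window graph with $B_0=0$, and $F(v_j)=F_0(v_j)$. For every fixed $\theta$, we have $\mathbb E[\operatorname{sign}(s_0e_j)\,\eta_0\theta]=\theta_j/2$. So the derivative of $\sum_j\Phi_0(v_j)$ at $a=0$ is $-\frac12\sum_ju_j^2=-\frac12$.

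For small $a>0$, this graph therefore has $\lim\ell/T<2$. Choosing $\epsilon$ small enough shows that the MLE eventually avoids a neighborhood of $W^*$. ∎

## B The Bernoulli-Uniform Input Satisfies (K)

Let $s=s'+0.01g$, where $g$ is standard Gaussian and independent of $s'$. The variable $s'$ is zero with probability $0.95$, and otherwise uniform on $[-1,-0.1]\cup[0.1,1]$. Direct computation gives
$$0.035\le\beta\le0.0351,\qquad\mathbb Es^2=0.0186,\qquad\mathbb Es^4\le32.2\,(\mathbb Es^2)^2 .$$
We prove (K) by induction on the length of $u$, the case of length one being trivial. By symmetry we may take $\|u\|=1$ and $u_1=\|u\|_\infty$. Put $Y=\sum_lu_ls^{(l)}$.

If $u_1^2\le0.4$, then $\mathbb EY^4/(\mathbb EY^2)^2\le3+29.2\cdot0.4=14.68$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{0.0186/14.68}>0.0355>\beta$.

If $u_1^2>0.4$, put $t=\beta\sqrt{1-u_1^2}/u_1\le0.043$ and $Y'=Y-u_1s^{(1)}$. By induction, $\mathbb E|Y'|\ge u_1t$. Symmetry and Jensen's inequality give
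$$\mathbb E|Y|=\mathbb E\max(u_1|s^{(1)}|,|Y'|)\ge u_1\big(\beta+\mathbb E(t-|s|)_+\big).$$
The function $t\mapsto t^{-2}\,\mathbb E(t-0.01|g|)_+$ is nonincreasing, because $\mathbb P(|g|\le x)/x$ is. At $t=0.043$ it is at least $(0.043-0.008)/0.043^2>18$. Hence $\mathbb E(t-|s|)_+\ge0.95\cdot18\,t^2\ge t^2/(2\beta)$, and $\mathbb E|Y|\ge u_1\sqrt{\beta^2+t^2}=\beta$. ∎
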